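\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem*{notation}{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Dim}{Dim}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\ob}{\mathsf{ob}}
\newcommand{\ad}{\mathsf{ad}}
\newcommand{\ow}{\mathsf{1w}}
\newcommand{\lin}{\mathsf{lin}}
\newcommand{\rt}{\mathsf{rt}}
\newcommand{\tw}{\mathsf{2w}}
\newcommand{\mh}{\mathrm{MH}}

\title{Multihead Finite-State Compression\\with Adaptive and Two-Way Heads}
\author{Claude}
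\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lutz (2025) proved that the $h$-head finite-state predimension of a sequence equals its optimal ratio under $h$-head information-lossless compression, provided that the trailing heads move forward on a fixed schedule. We prove this equality, for every $h$, when the trailing heads move forward adaptively, whether at unit speed or at unbounded speed, and when they move in both directions in linear total time. For two-way heads in real time, the equality fails for every $h\geq 2$: to match all $h$-head compressors, gamblers need exactly $2h-1$ heads. For two-way heads that can detect one another and have no time bound, the equality holds for $h\leq 2$, and one extra head suffices for every $h$. In each of these models, therefore, multihead finite-state dimension equals the optimal compression ratio over all numbers of heads. All of these results also hold for strong dimension.
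\end{abstract}

\section{Introduction}

We extend the compression characterization of multihead finite-state dimension to heads whose movements depend on the data, and we exhibit a movement rule under which compressors are stronger than gamblers with the same number of heads.

Finite-state dimension measures how quickly a finite automaton can win money by betting on a sequence. Dai, Lathrop, Lutz, and Mayordomo~\cite{FSD}, who defined it, proved that it is also the best ratio attainable by information-lossless finite-state compression. Athreya, Hitchcock, Lutz, and Mayordomo~\cite{AHLM} did the same for strong dimension. Huang, Li, Lutz, and Lutz~\cite{MFSD} gave the gambler $h-1$ trailing heads with which to reread the past, and N.~Lutz~\cite{MFSC} proved that the resulting $h$-head predimension equals the optimal $h$-head compression ratio.

The theorem of~\cite{MFSC} places three restrictions on the trailing heads. They are \emph{oblivious}, following the same schedule on every input; they are \emph{one-way}; and they work in \emph{real time}, moving at most one position per input symbol. Cruz, Glashausser, Li, and Lutz~\cite{AMFSG} have since introduced gamblers without the first restriction, and Cruz, Glashausser, and Lutz~\cite{OneHead} found a sequence on which a single adaptive trailing head does better than any number of oblivious ones. To our knowledge, no compression characterization was known for these adaptive predimensions, or for faster or two-way trailing heads.

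Sections~\ref{sec:compressors} and~\ref{sec:gamblers} define compression ratios $\rho_\X^{(h)}$ and predimensions $\dim_\X^{(h)}$ for six movement models $\X$. In all of them the leading head moves only forward and the trailing heads never pass it. Our main theorem, Theorem~\ref{thm:main}, states that
\[\dim_\X^{(g)}(S)\leq\rho_\X^{(h)}(S)\leq\dim_\X^{(h)}(S)\]
for every sequence $S$ and every $h$, with the following values of $g$.
\begin{center}
\begin{tabular}{lll}
\hline
$\X$ & Trailing heads & $g$\\
\hline
$\ob$ & oblivious, one-way, real time & $h$ (the theorem of~\cite{MFSC})\\
$\ad$ & adaptive, one-way, real time & $h$\\
$\ow$ & adaptive, one-way, any speed & $h$\\
$\lin$ & adaptive, two-way, linear total time & $h$\\
$\rt$ & adaptive, two-way, real time & $2h-1$, and no smaller value works\\
$\tw$ & adaptive, two-way, no time bound & $h$ if $h\leq 2$; $h+1$ otherwise\\
\hline
\end{tabular}
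\end{center}
In the last four models the heads can also detect one another. The same table applies to strong predimensions. The row $\lin$ shows that the exact equality survives when all three restrictions are replaced by a linear bound on total time. The row $\rt$ shows that it is false if obliviousness and one-way movement are dropped but real time is kept. We do not know whether the extra head in the last row is necessary for $h\geq 3$.

We use the block framework of~\cite{FSD}. Its harder direction turns a compressor into a gambler, because a compressor can postpone its output until the end of a block, while a gambler must bet at once. In~\cite{MFSC}, the gambler compensates by running the head schedule one block early. Adaptive heads have no such schedule, and fast heads can travel arbitrarily far within a block. Our gambler, in Section~\ref{sec:c2g}, stores a bounded window around each simulated head, averages over the possible distances between those heads, and gives up on blocks that take too long. A time bound makes those blocks rare. Without a time bound we use either recomputation or a technique of Hopcroft and Ullman~\cite{HU67}. The other direction, in Section~\ref{sec:g2c}, uses arithmetic coding and leaves the head movements unchanged. Section~\ref{sec:lower} proves that $2h-1$ heads are necessary in real time. It borrows from the hierarchy theorem of~\cite{MFSD} the idea of adding symbols from widely separated places. We combine this with randomly chosen directions, which force a gambler to keep a head on both sides of each place.

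Two other lines of work are close to ours. Albert, Mayordomo, and Moser~\cite{AMM} proved a compression characterization for pushdown gamblers with boundedly many moves per symbol, and their use of the top of the stack is analogous to our windows. Carton and Heiber~\cite{CH15} showed that two-way transducers with a single head cannot compress normal sequences. Neither result concerns multiple heads.

\section{Machines and Compressors with General Head Movements}\label{sec:compressors}

\begin{notation}
Throughout, $\Sigma$ is a fixed finite alphabet of size $\sigma\geq 2$, and $\log$ is the binary logarithm. For a string or sequence $S$, we write $S[a:b]$ for $S[a]\cdots S[b-1]$. The empty string is $\lambda$.
\end{notation}

\begin{definition}
An \emph{$h$-head machine} has a finite state set $Q$, an initial state $q_0$, and a transition function $\delta$. A \emph{configuration} is a tuple $(q,p_1,\ldots,p_{h-1},n)$, where $q\in Q$, the \emph{leading head} is at position $n$, and \emph{trailing head} $i$ is at position $p_i\in\{0,\ldots,n\}$. Its \emph{contact bits} are the truth values of the equations $p_i=0$, $p_i=n$, and $p_i=p_j$.

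The function $\delta$ maps a state, the $h$ scanned symbols, and the contact bits to a state $q'$, moves $\mu_i\in\{-1,0,1\}$, and a bit $e$. The next configuration is
\[(q',p_1+\mu_1,\ldots,p_{h-1}+\mu_{h-1},n+e).\]
We require $\mu_i\geq 0$ when the bit for $p_i=0$ is set, and $\mu_i\leq e$ when the bit for $p_i=n$ is set. We also require that, on every $S\in\Sigma^\omega$, the run from $(q_0,0,\ldots,0)$ advances the leading head infinitely often.
\end{definition}

The steps taken with the leading head at $n$ form \emph{round $n$}. The configuration at the start of round $n$ depends only on $x=S[0:n]$. We call it the configuration \emph{after $x$}, write $q(x)$ for its state, and write $\tau(x)$ for the number of steps taken to reach it.

\begin{definition}
A machine is \emph{one-way} if $\delta$ never sets $\mu_i=-1$, \emph{real-time} if $\delta$ always sets $e=1$, and \emph{linear-time} if there is a constant $c$ with $\tau(x)\leq c|x|$ for all $x$. It is \emph{non-sensing} if $\delta$ ignores the bits for $p_i=p_j$, and \emph{oblivious} if its head movements are the same on all inputs. Our six \emph{models} are the following classes of machines.
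\begin{itemize}
\item $\tw$ contains all machines.
\item $\ow$, $\rt$, and $\lin$ contain the one-way, real-time, and linear-time machines, respectively.
\item $\ad$ contains the machines that are one-way, real-time, and non-sensing.
\item $\ob$ contains the oblivious machines in $\ad$.
\end{itemize}
\end{definition}

In a one-way real-time machine, $p_i=0$ holds until head $i$ first moves, and $p_i=n$ holds until it first pauses. The finite control can track both facts, so $\ad$ is the model of~\cite{AMFSG}. The schedule of a machine in $\ob$ is eventually periodic, as one sees by running it on a constant sequence. It can therefore be generated by a separate finite automaton with no input, so $\ob$ is the model of~\cite{MFSD,MFSC}.

\begin{remark}\label{rem:linear}
Every one-way machine is linear-time. Its heads make at most $h|x|$ moves in the first $|x|$ rounds, and among any $|Q|$ consecutive steps some head moves, since the machine would otherwise loop forever. Hence $\tau(x)\leq h|Q||x|$. All models other than $\tw$ are thus contained in $\lin$.
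\end{remark}

\begin{definition}
An \emph{$h$-head compressor} $C$ is an $h$-head machine with an output function $\nu:Q\times\Sigma\to\{0,1\}^*$. Its output is defined by $C(\lambda)=\lambda$ and $C(xa)=C(x)\nu(q(x),a)$. It is \emph{information-lossless} if $x\mapsto(C(x),q(x))$ is injective on $\Sigma^*$. For a model $\X$ and $S\in\Sigma^\omega$, let
\[\rho_\X^{(h)}(S)=\inf_C\liminf_{n\to\infty}\frac{|C(S[0:n])|}{n\log\sigma},
\qquad
R_\X^{(h)}(S)=\inf_C\limsup_{n\to\infty}\frac{|C(S[0:n])|}{n\log\sigma},\]
where $C$ ranges over the information-lossless $h$-head compressors in $\X$. The infima of these quantities over $h$ are denoted $\rho_\X^\mh(S)$ and $R_\X^\mh(S)$.
\end{definition}

\section{Gamblers and Dimensions}\label{sec:gamblers}

The following definitions are those of~\cite{MFSD,AMFSG}, applied to each model and with initial capital $1$.

\begin{definition}
An \emph{$h$-head gambler} $G$ is an $h$-head machine with a function $\beta$ assigning to each state a rational probability distribution on $\Sigma$. Its \emph{loss} on $x\in\Sigma^*$ is
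\[\Lambda_G(x)=\sum_{n<|x|}-\log\beta\big(q(x[0:n])\big)(x[n])\in[0,\infty],\]
and its \emph{$s$-gale} is $d_G^{(s)}(x)=\sigma^{s|x|}2^{-\Lambda_G(x)}$.
\end{definition}

\begin{definition}
The \emph{predimension} $\dim_\X^{(h)}(S)$ is the infimum of all $s>0$ for which some $h$-head gambler $G$ in $\X$ has $\limsup_n d_G^{(s)}(S[0:n])=\infty$. The \emph{strong predimension} $\Dim_\X^{(h)}(S)$ is defined with $\liminf$ in place of $\limsup$. Their infima over $h$ are the \emph{dimension} $\dim_\X^\mh(S)$ and the \emph{strong dimension} $\Dim_\X^\mh(S)$.
\end{definition}

The $s$-gale of $G$ is unbounded on $S$ if $s$ exceeds the lower limit of $\Lambda_G(S[0:n])/(n\log\sigma)$, and it is bounded if $s$ is less than that limit. The upper limit plays the same role for divergence to infinity. Therefore
\begin{equation}\label{eq:loss}
\dim_\X^{(h)}(S)=\inf_G\liminf_{n\to\infty}\frac{\Lambda_G(S[0:n])}{n\log\sigma},
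\qquad
\Dim_\X^{(h)}(S)=\inf_G\limsup_{n\to\infty}\frac{\Lambda_G(S[0:n])}{n\log\sigma},
\end{equation}
where $G$ ranges over the $h$-head gamblers in $\X$. Both quantities are nonincreasing in $h$, since a head can be left idle.

\section{From Compressors to Gamblers}\label{sec:c2g}

Fix an information-lossless $h$-head compressor $C$ with state set $Q$ and running time $\tau_C$. Let $M=\max_{q,a}|\nu(q,a)|$. Fix a block length $k\in\Z^+$, and let $L=k^2$. For $x\in\Sigma^*$ and $w\in\Sigma^k$, define
\[c_x(w)=|C(xw)|-|C(x)|,\]
and call $w$ \emph{fast after $x$} if $\tau_C(xw)-\tau_C(x)\leq L$. We first show that a gambler can compete with $C$ if it has a short list of candidates for $c_x$. We then build machines that maintain such lists.

\begin{definition}
A \emph{forecaster of width $J$} is a machine $F$ whose states are each labeled with a list of $J$ partial functions from $\Sigma^k$ to $\N$, subject to the following condition. For every $x\in\Sigma^*$, the list of the state of $F$ after $x$ contains a restriction of $c_x$ that is defined on every block that is fast after $x$. The forecaster is \emph{exact} if this list always contains $c_x$ itself.
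\end{definition}

\begin{construction}\label{const:gambler}
Given a forecaster $F$ of width $J$, we define a gambler $G$.

\paragraph{Block distributions.}
For a partial function $f$ with nonempty domain, let $P_f$ be the distribution on $\Sigma^k$ that is proportional to $2^{-f(w)}$ on that domain and zero elsewhere. If the domain is empty, let $P_f$ be uniform. To a state of $F$ with list $f_1,\ldots,f_J$, assign the positive rational distribution
\[P(w)=\frac{1}{J+1}\left(\sigma^{-k}+\sum_{j=1}^J P_{f_j}(w)\right).\]

\paragraph{States and head movements.}
The gambler runs $F$ and moves its heads exactly as $F$ does. It divides the input into consecutive blocks of length $k$. It stores the distribution $P$ assigned to the state of $F$ at the start of the current block, along with the part $z$ of that block read in completed rounds.

\paragraph{Bets.}
The bet on $a\in\Sigma$ is $P(za\Sigma^{k-|z|-1})/P(z\Sigma^{k-|z|})$.
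\end{construction}

\begin{lemma}\label{lem:gambler}
In Construction~\ref{const:gambler}, $G$ belongs to every model that contains $F$, and for all $x\in\Sigma^*$,
\[\Lambda_G(x)\leq|C(x)|+\left\lceil\frac{|x|}{k}\right\rceil\log\big((J+1)|Q|(kM+1)\big)+\left(\frac{\tau_C(x)}{k}+k\right)\log\sigma.\]
If $F$ is exact, the term $\tau_C(x)/k$ can be omitted.
\end{lemma}

\begin{proof}
The first assertion holds because $G$ has the head movements of $F$ and uses no additional contact bits.

For the inequality, we start with a counting argument from~\cite{LZ78,FSD}. Fix $y\in\Sigma^*$. By losslessness, at most $|Q|$ blocks $w$ cause $C$ to append any given string to $C(y)$. These appended strings have length at most $kM$, so
\begin{equation}\label{eq:kraft}
\sum_{w\in\Sigma^k}2^{-c_y(w)}\leq|Q|(kM+1).
\end{equation}
Now let $w$ be a complete block of $x$, preceded by the prefix $y$. The bets on $w$ multiply to $P(w)$. If $w$ is fast after $y$, or if $F$ is exact, then the current list contains a restriction of $c_y$ that is defined at $w$. By~\eqref{eq:kraft}, the loss on $w$ is then at most
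\[c_y(w)+\log\big((J+1)|Q|(kM+1)\big).\]
On any other block, including an incomplete final block, the uniform term in $P$ bounds the loss by $\log(J+1)+k\log\sigma$. At most $\tau_C(x)/k^2$ complete blocks are not fast. Summing over the blocks proves the lemma.
\end{proof}

Our first forecasters remember the surroundings of the heads of $C$.

\begin{definition}
The \emph{view} of a configuration $(q,p_1,\ldots,p_{h-1},n)$ of $C$ on input $S$ consists of $q$ and, for each trailing head $i$,
\[a_i=\min\{p_i,L+1\},\qquad b_i=\min\{n-p_i,L+1\},\]
and the window
\[u_i=S\big[\max\{p_i-L,0\}:\min\{p_i+L+1,n\}\big].\]
\end{definition}

There are finitely many views. A view does not reveal the distances between trailing heads, so we will list all the possibilities that matter.

\begin{lemma}\label{lem:view}
Suppose that, for every $x$, the state of a machine $F$ after $x$ determines the view of $C$ after $x$. Then $F$ can be labeled as a forecaster of width $(4L+2)^{h^2}$.
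\end{lemma}

\begin{proof}
For the configuration of $C$ after $x$, let $D_{ij}=p_i-p_j$ if $|p_i-p_j|\leq 2L$, and let $D_{ij}=\infty$ otherwise. There are at most $(4L+2)^{h^2}$ such tables $D$.

Given the view, the table $D$, and $w\in\Sigma^k$, we can continue the run of $C$ on $xw$ until it has completed $k$ more rounds or taken $L$ more steps, whichever comes first. To see this, suppose that before one of these steps trailing head $i$ has net displacement $\Delta_i$ and the leading head has displacement $t$. Then $|\Delta_i|<L$ and $0\leq t<k$. The leading head reads $w[t]$. Head $i$ reads $u_i[\min\{a_i,L\}+\Delta_i]$ if $\Delta_i<b_i$, and it reads $w[\Delta_i-b_i]$ otherwise. It is at position $0$ exactly when $\Delta_i=-a_i$, meets the leading head exactly when $\Delta_i=b_i+t$, and meets head $j$ exactly when $D_{ij}=\Delta_j-\Delta_i$.

For a given view and each candidate table $D$, let $f_D(w)$ be the number of bits output in this simulation if it completes $k$ rounds, and leave $f_D(w)$ undefined otherwise. Label each reachable state of $F$ with the functions $f_D$ for its view, repeating entries as needed, and label the other states arbitrarily. The true table gives the restriction of $c_x$ to the blocks that are fast after $x$.
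\end{proof}

\begin{lemma}\label{lem:scouts}
There is a forecaster of width $(4L+2)^{h^2}$ in the model $\X$ that has
\begin{enumerate}
\item $2h-1$ heads, if $C$ is in $\X=\rt$;
\item $h$ heads, if $C$ is in $\X\in\{\ob,\ad,\ow\}$;
\item $h$ heads, if $C$ is in $\X=\lin$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we build a machine $F$ to which Lemma~\ref{lem:view} applies.

(1) The machine $F$ simulates $C$ step for step and keeps the current view in its state. It replaces trailing head $i$ by a \emph{left scout} and a \emph{right scout}, at positions
\[p_i-a_i=\max\{p_i-L-1,0\}\qquad\text{and}\qquad p_i+b_i=\min\{p_i+L+1,n\}.\]
These positions are initially $0$, and each changes by at most one per step. It remains to check that $F$ can compute the next view, from which the scouts' moves follow.

The symbol $S[p_i]$ is in $u_i$ if $b_i>0$, and it is under the leading head otherwise. Also, $p_i=0$ exactly when $a_i=0$, and $p_i=n$ exactly when $b_i=0$. Finally, $p_i=p_j$ exactly when $b_i=b_j$ and the two right scouts coincide. Thus $F$ knows the next state of $C$ and its moves $\mu_i$ and $e$.

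If the right scout meets the leading head, then $b_i=n-p_i$, and the new value of $b_i$ is $\min\{b_i+e-\mu_i,L+1\}$. Otherwise $n-p_i\geq L+2$, and the new value is $L+1$. Likewise, the new value of $a_i$ is $\min\{a_i+\mu_i,L+1\}$ if the left scout is at $0$, and $L+1$ otherwise. Every position of the new window lies in $[p_i-a_i,p_i+b_i]$. The scouts scan the endpoints of this interval, and its interior is covered by $u_i$. Hence $F$ can compute the new window.

(2) Use the same simulation without left scouts. Since $C$ is one-way, the new value of $a_i$ is always $\min\{a_i+\mu_i,L+1\}$, and every position of the new window is covered by $u_i$ or scanned by the right scout. The position $\min\{p_i+L+1,n\}$ never decreases, so $F$ is one-way. If $C$ is real-time, non-sensing, or oblivious, then so is $F$.

(3) Here $F$ simulates $C$ with its heads in the same positions. Just before each step that advances the leading head, it sends each trailing head $L+2$ positions to the left and back, then $L+2$ positions to the right and back, turning early at $0$ or $n$. It thereby learns $\min\{p_i,L+2\}$, $\min\{n-p_i,L+2\}$, and all symbols in positions $[0,n]$ within distance $L+1$ of $p_i$. These determine the view after the step. The excursions add $O(hL)$ steps per round, so $F$ is linear-time.
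\end{proof}

Without a time bound there may be no fast blocks, so we need exact forecasters. For $h=2$ we use the following lemma, which is due to Hopcroft and Ullman~\cite{HU67}. We include its proof.

\begin{lemma}\label{lem:hu}
Let $\varphi$ be a homomorphism from $\Sigma^*$ to a finite monoid $H$. Suppose that a two-way head is on the last symbol of a nonempty word $v=v[0]\cdots v[t]$, that it can recognize the first position of $v$, and that its finite control knows $\varphi(v)$. Then, with a number of states independent of $v$, it can compute $\varphi(v[0:t])$ and return to its starting position. The mirror-image statement also holds.
\end{lemma}

\begin{proof}
Let $B=\{b\in H: b\varphi(v[t])=\varphi(v)\}$. For $b\in B$ and $0\leq j\leq t$, let
\[A_j(b)=\{g\in H: g\varphi(v[j:t])=b\}.\]
For fixed $j$ these sets are disjoint. We have $A_t(b)=\{b\}$, and $A_j(b)$ is determined by $A_{j+1}(b)$ and $v[j]$. The desired value $b^*=\varphi(v[0:t])$ satisfies $\varphi(v[0:j])\in A_j(b^*)$.

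The head walks left, computing these sets, until only one of them is nonempty or $j=0$. In the first case the nonempty set identifies $b^*$, and in the second case the set containing the identity does. If $j=t$, the head has not moved. Otherwise two sets were nonempty at $j+1$, and the control retains elements $g\in A_{j+1}(b)$ and $g'\in A_{j+1}(b')$ with $b\neq b'$. The head then walks right, computing $g\varphi(v[j+1:i+1])$ and $g'\varphi(v[j+1:i+1])$ at each position $i\geq j+1$. For $i<t$ these differ, because multiplying them by $\varphi(v[i+1:t])$ gives $b$ and $b'$. For $i=t$ both equal $\varphi(v)$. The head stops when they first agree.
\end{proof}

\begin{lemma}\label{lem:exact}
For any $C$ in $\tw$, there is an exact forecaster of width $1$ in $\tw$ with $h+1$ heads. If $h=2$, there is one with $2$ heads.
\end{lemma}

\begin{proof}
For the first statement, the initial state is labeled with $c_\lambda$, and in round $n$ the forecaster computes $c_x$ for $x=S[0:n+1]$. For each $w\in\Sigma^k$ in turn, it returns its $h$ trailing heads to $0$ and uses them to simulate all $h$ heads of $C$ on $xw$ from the beginning. A simulated position $n+j$ with $1\leq j\leq k+1$ is represented by a head at $n$ and the number $j$ in the finite control. All symbols and contact bits of $C$ are then available. The forecaster adds up the output lengths of the last $k$ simulated rounds to obtain $c_x(w)\leq kM$. When the table is complete, it advances its leading head.

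Now let $h=2$. For $q\in Q$, $w\in\Sigma^k$, and $0\leq\ell\leq kM$, consider the language of words $y\#z$, with $y,z\in\Sigma^*$ and $\#$ a new symbol, that have the following property: started in configuration $(q,|y|,|yz|)$ on an input beginning with $yzw$, the compressor completes $k$ rounds and outputs $\ell$ bits in them. A two-way finite automaton accepts this language. Its head plays the trailing head and skips $\#$, while its control stores $w$ and the positions of any heads inside $w$. Two-way finite automata accept only regular languages~\cite{Shep59}. As there are finitely many triples $(q,w,\ell)$, a single homomorphism $\varphi$ from $(\Sigma\cup\{\#\})^*$ to a finite monoid recognizes all of these languages. Consequently, if $(q,p,n)$ is the configuration after $x=S[0:n]$, then $c_x$ is determined by
\[q,\qquad\varphi(S[0:p]),\qquad\varphi(S[p:n]).\]

The forecaster simulates $C$ and maintains this triple. For a step with moves $\mu_1$ and $e$, it first obtains $\varphi(S[p:n+e])$, multiplying on the right by $\varphi(S[n])$ if $e=1$. If $\mu_1=0$, nothing more is needed. If $\mu_1=-1$, it visits $p-1$, multiplies the second monoid element on the left by $\varphi(S[p-1])$, and updates the first by applying Lemma~\ref{lem:hu} to $S[0:p]$. If $\mu_1=1$, it multiplies the first element on the right by $\varphi(S[p])$ and updates the second by applying the mirror image of Lemma~\ref{lem:hu} to $S[p:n+e]$. This word is nonempty, and its last position can be recognized because it is at or next to the leading head. In each case the trailing head can return to $p$, after which the forecaster executes the step.
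\end{proof}

\section{From Gamblers to Compressors}\label{sec:g2c}

In this direction no look-ahead is needed. The arithmetic code of a block (see~\cite{CovTho06}) depends only on the distributions that the gambler actually used during the block, and a compressor can record these as they occur.

\begin{construction}\label{const:compressor}
Given an $h$-head gambler $G$ and $k\in\Z^+$, we define an $h$-head compressor $C$. Let
\[\beta'(q)(a)=\frac{k\beta(q)(a)+1/\sigma}{k+1}.\]

\paragraph{States and head movements.}
The compressor runs $G$ and moves its heads exactly as $G$ does. For each completed round of the current length-$k$ block, it records the input symbol and the state of $G$ at the start of the round. It clears the record when the block ends.

\paragraph{Outputs.}
The output is empty except in the last round of a block. There the state and the input symbol determine the block $w$ and the states $s_0,\ldots,s_{k-1}$ in which $G$ bet on it. Start with the interval $[0,1)$. For $j=0,\ldots,k-1$, split the current interval into half-open pieces, in a fixed order of $\Sigma$ and in the proportions $\beta'(s_j)$, and keep the piece for $w[j]$. Let $I$ be the final interval, and let $\ell=\lceil-\log|I|\rceil+1$. Since $2^{-\ell}\leq|I|/2$, the interval $I$ contains a dyadic interval $[t2^{-\ell},(t+1)2^{-\ell})$. Output the least such $t$ as an $\ell$-bit string.
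\end{construction}

\begin{lemma}\label{lem:compressor}
In Construction~\ref{const:compressor}, $C$ is information-lossless, belongs to every model that contains $G$, and satisfies
\[|C(x)|\leq\Lambda_G(x)+\frac{4|x|}{k}\]
for all $x\in\Sigma^*$.
\end{lemma}

\begin{proof}
The compressor has the head movements of $G$ and uses no additional contact bits, so it belongs to the same models.

Fix a prefix consisting of complete blocks, and consider two possible next blocks that first differ at index $j$. They produce the same states $s_0,\ldots,s_j$, so their intervals lie in different pieces of the same subdivision. The codewords that can follow this prefix are therefore distinct and form a prefix-free set of nonempty strings. By induction, $C(x)$ determines all complete blocks of $x$. The rest of $x$ is recorded in the state, so $C$ is information-lossless.

The codeword of a block has length at most $2+\sum_j-\log\beta'(s_j)(w[j])$. Each summand exceeds the corresponding loss of $G$ by at most $\log(1+1/k)\leq 2/k$. A complete block thus costs at most $4$ bits more than the loss of $G$ on it, and an incomplete block costs nothing.
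\end{proof}

\section{A Lower Bound for Real-Time Two-Way Gamblers}\label{sec:lower}

We now show that none of the scouts in Lemma~\ref{lem:scouts}(1) can be spared. Fix $h\geq 2$, let $r=h-1$ and $m=h+1$, and identify $\Sigma$ with $\Z/\sigma\Z$. In the sequence below, a signal sends $r$ heads to the left or to the right at full speed. The next part of the sequence contains sums of symbols that those heads are just about to reach. A compressor can wait for the heads to catch up, but a gambler must have had heads in the right places before the signal.

\begin{construction}\label{const:sequence}
We define a random sequence $S\in\Sigma^\omega$.

\paragraph{Layout.}
\emph{Cell} $t\in\N$ is $S[mt:mt+m]$. It consists of a \emph{flag}, then $r$ \emph{keys} $\kappa_1(t),\ldots,\kappa_r(t)$, and then a \emph{payload}. The cells are grouped into \emph{episodes} $j=1,2,\ldots$. Episode $j$ has $h+3$ \emph{parts}, in this order: $h$ \emph{drifts} of $j$ cells each, one \emph{signal} cell, a \emph{sweep} of $j$ cells, and a \emph{return} of $j$ cells. The flag is $1$ in the last cell of each part and $0$ elsewhere.

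\paragraph{Random choices.}
All keys, and directions $\varepsilon_1,\varepsilon_2,\ldots\in\{+,-\}$, are chosen independently and uniformly.

\paragraph{Payloads.}
For $1\leq i\leq r$ and $0\leq s<j$, let
\[y_{i,j}=\frac{(i+1)j(j+1)}{2},\qquad z^+_{i,j}(s)=y_{i,j}+s,\qquad z^-_{i,j}(s)=y_{i,j}-1-s.\]
The signal cell of episode $j$ has payload $1$ if $\varepsilon_j=+$ and $0$ otherwise. Number the cells of its sweep from $0$. For $0\leq s<j-2$, sweep cell $s$ has payload
\begin{equation}\label{eq:payload}
\sum_{i=1}^r\kappa_i\big(z^{\varepsilon_j}_{i,j}(s+2)\big).
\end{equation}
All other payloads are $0$.
\end{construction}

The cells $z^\pm_{i,j}(s)$ lie in $[y_{i,j}-j,y_{i,j}+j)$. For fixed $i$ these intervals are disjoint, because $y_{i,j}-y_{i,j-1}\geq 2j$. Hence each key appears in at most one sum~\eqref{eq:payload}. The signal cell of episode $j$ has index
\[t_j=\frac{(h+2)j(j-1)}{2}+(j-1)+hj=y_{r,j}+j^2-1,\]
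so all keys used by the sweep of an episode precede its signal cell.

\begin{lemma}\label{lem:upper}
Every outcome $S$ of Construction~\ref{const:sequence} satisfies $R_\rt^{(h)}(S)\leq r/m$.
\end{lemma}

\begin{proof}
The compressor counts nonzero flags modulo $h+3$ to determine which part the next cell belongs to. At the end of a signal part it stores the direction, treating any nonzero payload as $+$. While the leading head crosses one cell, each trailing head either rests or takes $m$ steps in one direction, crossing a cell and reading all of its keys. Head $i$ moves right during the first $i+1$ drifts, in the stored direction during the sweep, and in the opposite direction during the return. It rests at all other times. A leftward crossing that would start at position $0$ is skipped; this never happens on $S$. These rules define a real-time machine on all inputs. On $S$, head $i$ starts sweep $j$ at position $my_{i,j}$, and during sweep cell $s$ it crosses cell $z^{\varepsilon_j}_{i,j}(s)$.

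Fix $k>3$, and divide the input into blocks of $k$ cells. For $0\leq u<k-3$, define a \emph{prediction} for the payload of cell $u$ of a block. If the machine is in a sweep during cell $u+2$ of the block, the prediction is the sum over $i$ of the $i$th key of the cell that head $i$ crosses at that time, with skipped crossings contributing $0$. Otherwise the prediction is $0$. Call the block \emph{plain} if all its flags are $0$ and its first $k-3$ payloads equal their predictions.

The compressor stores the current block and its predictions, and it produces output only on the last symbol of the block. For a plain block it outputs $0$, followed by a fixed-length encoding of the $rk$ keys and the last three payloads. For any other block it outputs $1$, followed by a fixed-length encoding of the whole block.

This compressor is information-lossless. Given the preceding blocks, the head movements in a block with no nonzero flag are known. Every cell crossed lies in that block or earlier, so the transmitted keys determine all predictions. Complete blocks can thus be decoded in order, and an incomplete block is stored in the state.

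On $S$, a block with no nonzero flag lies within one drift, sweep, or return, and it is plain by the definition of the payloads. The prefix $S[0:n]$ has $O(\sqrt n)$ nonzero flags. The upper compression ratio is therefore at most
\[\frac{2+(rk+3)\log\sigma}{mk\log\sigma},\]
which tends to $r/m$ as $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:lower}
With probability $1$, the sequence $S$ of Construction~\ref{const:sequence} satisfies
\[\dim_\rt^{(2h-2)}(S)\geq\frac{r}{m}+\frac{1}{2m(h+2)}.\]
\end{lemma}

\begin{proof}
There are countably many gamblers, so by~\eqref{eq:loss} it suffices to bound, almost surely, the loss of a fixed real-time gambler $G$ with $2h-2$ heads. It has $2r-1$ trailing heads; let $Q$ be its state set. The loss on each symbol is nonnegative. We bound the losses on keys and on sweep payloads separately.

\paragraph{Keys.}
Each key is uniform and independent of the symbols before it. The products of the factors $\sigma\beta(q(S[0:n]))(S[n])$ over successive key positions $n$ therefore form a nonnegative martingale, which is almost surely bounded. So, almost surely, the loss on the keys in $S[0:n]$ is at least
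\begin{equation}\label{eq:keys}
\frac{r}{m}\,n\log\sigma-O(1).
\end{equation}

\paragraph{One sweep.}
Let $j\geq 8$ and $n_j=mt_j$. Since $y_{i+1,j}-y_{i,j}=j(j+1)/2>4j$, the $2r$ intervals
\[I_i^+=(my_{i,j},\,my_{i,j}+2mj],\qquad I_i^-=[my_{i,j}-2mj,\,my_{i,j})\]
are pairwise disjoint. For each configuration $\gamma$ of $G$ with leading head at $n_j$, we can thus fix $i(\gamma)$ and $\varepsilon(\gamma)$ such that $I_{i(\gamma)}^{\varepsilon(\gamma)}$ contains no trailing head. Run $G$ on $S$ from $\gamma$, whether or not $\gamma$ is its actual configuration. Let $Z_j(\gamma)$ be $\sigma^{j-2}$ times the product of the bets it places on the $j-2$ payloads~\eqref{eq:payload} of episode $j$. We claim that for each fixed $\gamma$,
\begin{equation}\label{eq:fair}
\mathbb{E}\big[Z_j(\gamma)\mid\varepsilon_j=\varepsilon(\gamma)\big]=1.
\end{equation}

Write $i=i(\gamma)$, $\varepsilon=\varepsilon(\gamma)$, and $y=y_{i,j}$. Condition on all directions, with $\varepsilon_j=\varepsilon$, and on all keys other than
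\[\xi_s=\kappa_i\big(z^\varepsilon_{i,j}(s+2)\big),\qquad 0\leq s<j-2.\]
Then $\xi_s$ affects only two symbols of $S$: the key itself, and the payload of sweep cell $s$, which is $\xi_s$ plus a constant. That payload is at position $n_j+m(s+2)-1$. When $G$ bets on it, each head has read only positions at distance less than $m(s+2)\leq mj$ from its position in $\gamma$.
\begin{itemize}
\item Suppose $\varepsilon=+$. A trailing head starting at or before $my$ has read only positions below $m(y+s+2)$. Any other trailing head starts beyond $my+2mj$ and has read only positions above $m(y+j)$. The keys $\xi_{s'}$ with $s'\geq s$ lie between these bounds.
\item Suppose $\varepsilon=-$. A trailing head starting at or after $my$ has read only positions above $m(y-s-2)$. Any other trailing head starts before $my-2mj$ and has read only positions below $m(y-j)$. Again the keys $\xi_{s'}$ with $s'\geq s$ lie between these bounds.
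\end{itemize}
The leading head starts beyond all these keys, and no head has yet read their payloads. The betting distribution is therefore a function of $\xi_0,\ldots,\xi_{s-1}$, while the payload is uniform given those values. Each factor of $Z_j(\gamma)$, namely $\sigma$ times a bet, has conditional mean $1$. This proves~\eqref{eq:fair}.

\paragraph{All sweeps.}
There are $|Q|(n_j+1)^{2r-1}$ configurations $\gamma$, and $n_j=O(j^2)$. By~\eqref{eq:fair}, Markov's inequality, and a union bound,
\[\Pr\Big[\exists\gamma:\ \varepsilon(\gamma)=\varepsilon_j\text{ and }Z_j(\gamma)>2^{\sqrt j}\Big]\leq|Q|(n_j+1)^{2r-1}2^{-\sqrt j},\]
which is summable in $j$. Let $\gamma_j$ be the actual configuration of $G$ after $S[0:n_j]$, and let $B_j$ be the indicator of $\varepsilon(\gamma_j)=\varepsilon_j$. By the Borel--Cantelli lemma, almost surely, the loss on the payloads of sweep $j$ is at least $(j-2)\log\sigma-\sqrt j$ for all sufficiently large $j$ with $B_j=1$.

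The configuration $\gamma_j$ and the earlier indicators are functions of the keys and $\varepsilon_1,\ldots,\varepsilon_{j-1}$, all of which are independent of $\varepsilon_j$. Hence $B_8,B_9,\ldots$ are independent fair bits. The strong law of large numbers and summation by parts give
\[\sum_{j=8}^N jB_j=(1+o(1))\frac{N^2}{4}\]
almost surely. If $S[0:n]$ contains exactly $N$ complete episodes, then $n=(1+o(1))m(h+2)N^2/2$. The loss on the sweep payloads in $S[0:n]$ is thus almost surely at least
\[(1-o(1))\frac{n\log\sigma}{2m(h+2)}.\]
Adding~\eqref{eq:keys} completes the proof.
\end{proof}

\section{Main Theorem}\label{sec:main}

Combining the two simulations with the lower bound gives the comparison announced in the introduction.

\begin{theorem}\label{thm:main}
For all $h\in\Z^+$ and $S\in\Sigma^\omega$, the following hold.
\begin{enumerate}
\item For each $\X\in\{\ob,\ad,\ow,\lin\}$,
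\[\dim_\X^{(h)}(S)=\rho_\X^{(h)}(S).\]
\item For real-time two-way heads,
\[\dim_\rt^{(2h-1)}(S)\leq\rho_\rt^{(h)}(S)\leq\dim_\rt^{(h)}(S).\]
\item For two-way heads with no time bound,
\[\dim_\tw^{(h+1)}(S)\leq\rho_\tw^{(h)}(S)\leq\dim_\tw^{(h)}(S),\]
and the second inequality is an equality if $h\leq 2$.
\end{enumerate}
The same statements hold with $\Dim$ and $R$ in place of $\dim$ and $\rho$. In both versions the number $2h-1$ is optimal: for every $h\geq 2$ there is a sequence $S\in\Sigma^\omega$ with
\[R_\rt^{(h)}(S)+\frac{1}{2(h+1)(h+2)}\leq\dim_\rt^{(2h-2)}(S).\]
\end{theorem}

\begin{proof}
Let $\X$ be any of the six models, and let $G$ be an $h$-head gambler in $\X$. Apply Lemma~\ref{lem:compressor} to the prefixes of $S$, divide by $n\log\sigma$, and take lower or upper limits. Letting $k\to\infty$ and taking the infimum over $G$, we obtain from~\eqref{eq:loss} that
\[\rho_\X^{(h)}(S)\leq\dim_\X^{(h)}(S)\qquad\text{and}\qquad R_\X^{(h)}(S)\leq\Dim_\X^{(h)}(S).\]

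Conversely, let $C$ be an information-lossless $h$-head compressor in $\X$. Let $g=2h-1$ if $\X=\rt$, let $g=h+1$ if $\X=\tw$ and $h\geq 3$, and let $g=h$ otherwise. We claim that for every $k\geq 2$ there is a $g$-head gambler $G_k$ in $\X$ such that, for all $x\in\Sigma^*$,
\begin{equation}\label{eq:final}
\Lambda_{G_k}(x)\leq|C(x)|+O\left(\frac{|x|\log k}{k}+k\right),
\end{equation}
with an implied constant that depends only on $C$. If $\X\neq\tw$, then $\tau_C(x)=O(|x|)$ by Remark~\ref{rem:linear}. Lemma~\ref{lem:scouts} supplies a $g$-head forecaster in $\X$ of width polynomial in $k$, and Lemma~\ref{lem:gambler} gives~\eqref{eq:final}. This also covers $\X=\tw$ with $h=1$, since a one-head machine is one-way. If $\X=\tw$ and $h\geq 2$, then Lemma~\ref{lem:exact} supplies an exact $g$-head forecaster, and Lemma~\ref{lem:gambler} again gives~\eqref{eq:final}.

Apply~\eqref{eq:final} to the prefixes of $S$ and take limits as before. Letting $k\to\infty$ and taking the infimum over $C$ yields
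\[\dim_\X^{(g)}(S)\leq\rho_\X^{(h)}(S)\qquad\text{and}\qquad\Dim_\X^{(g)}(S)\leq R_\X^{(h)}(S).\]
Together with monotonicity in the number of heads, this proves both versions of statements 1--3. The last assertion follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}. It applies to both versions because $\rho\leq R$ and $\dim\leq\Dim$.
\end{proof}

The case $\X=\ob$ of Theorem~\ref{thm:main} is the main theorem of~\cite{MFSC}, and the case $\X=\ad$ characterizes the adaptive predimensions of~\cite{AMFSG}. Since $2h-2\geq h$ for $h\geq 2$, the last assertion shows that the equality $\dim_\rt^{(h)}=\rho_\rt^{(h)}$ fails for every $h\geq 2$. The difference disappears when we take the infimum over $h$.

\begin{corollary}
For each of the six models $\X$ and every $S\in\Sigma^\omega$,
\[\dim_\X^\mh(S)=\rho_\X^\mh(S)\qquad\text{and}\qquad\Dim_\X^\mh(S)=R_\X^\mh(S).\]
\end{corollary}

The theorem also transfers separations from gambling to compression. For each $h\geq 1$ there is a binary sequence $Y$ with $\dim_\ad^{(h+1)}(Y)<\dim_\ad^{(h)}(Y)$~\cite{AMFSG}, and there is a binary sequence $S$ with $\Dim_\ad^{(2)}(S)<\dim_\ob^{(h)}(S)-0.3$ for all $h$~\cite{OneHead}.

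\begin{corollary}
For each $h\in\Z^+$ there is a binary sequence $Y$ with $\rho_\ad^{(h+1)}(Y)<\rho_\ad^{(h)}(Y)$. There is also a binary sequence $S$ with $R_\ad^{(2)}(S)<\rho_\ob^{(h)}(S)-0.3$ for all $h\in\Z^+$.
\end{corollary}

\end{document}
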